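\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\G}{\mathbb{G}}
\newcommand{\hG}{\hat{\mathbb{G}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
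\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Weakly stationary stochastic processes valued in a separable Banach space: existence and failure of Gramian-Cramér representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gramian-Cramér theorem represents a weakly stationary process valued in a separable Hilbert space as the Fourier transform of a Gramian-orthogonally scattered random measure. We determine how far it extends to a separable Banach space $E$, for processes that are bounded and uniformly continuous in mean square, which is automatic in the Hilbert case. In discrete time, a Stieltjes form of the representation, with $E$-valued increments defined off a set of frequencies of Hausdorff dimension zero, holds for all such processes if and only if $E$ has non-trivial type. For the countably additive form, on a $\sigma$-compact locally compact Abelian group, we give a necessary and sufficient condition on $E$ and on the allowed spectrum, and we find the best constant up to a factor $\sqrt2$. Finally, on a non-compact group, we show that an autocovariance vanishing at infinity guarantees the countably additive form if and only if the variable at time zero is a bounded linear image of a square-integrable Hilbert-valued variable.
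\end{abstract}

\section{Introduction}

Since the work of Kolmogorov and Cramér, the frequency analysis of a centered weakly stationary time series has been based on the formula
\begin{equation}\label{eq:intro1}
X_t=\int_{\theta}^{\theta+2\pi}\e^{\ii\lambda t}\,\dd F(\lambda)\;,\quad t\in\Z\;,
\end{equation}
where $F$ has uncorrelated increments and the integral is a limit of Riemann-Stieltjes sums. For scalar series the increments of $F$ extend to a countably additive random measure $\hat X$. The formula then makes sense on any locally compact Abelian (l.c.a.) group $\G$ with dual $\hG$, where it reads
\begin{equation}\label{eq:intro2}
X_t=\int_{\hG}\chi(t)\,\hat X(\dd\chi)\;,\quad t\in\G\;.
\end{equation}
We call \eqref{eq:intro1} the \emph{Stieltjes form} and \eqref{eq:intro2} the \emph{countably additive form} of the representation. Building on \cite{KM,Kak}, Durand and Roueff \cite[Theorem~4.1]{DR} prove that every centered weakly stationary process valued in a separable Hilbert space satisfies \eqref{eq:intro2} for a unique regular Gramian-orthogonally scattered measure $\hat X$. Other approaches to the Hilbert case are found in \cite{vDE} for $\G=\Z$ and in \cite{SSH} for $\G=\R^d$.

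Functional data are also studied under norms which are not Hilbertian, see \cite{DKA}. The spectral theory of stationary processes in a Banach space $E$, for which we refer to Chobanjan and Weron \cite{CW} and to the references in \cite[Section~7.5]{Bin}, represents a random element by an operator $E^*\to L^2(\Omega)$. It yields $\hat X(A)$ as such an operator, which need not come from an $E$-valued random variable. In this paper we ask when the frequency components of $X$ are random elements of the space in which $X$ lives. We only consider processes that are bounded and uniformly continuous in $L^2(\Omega;E)$. This is automatic in Hilbert spaces, and it is necessary for \eqref{eq:intro2} to hold with a regular measure. We proceed in three steps.

\begin{enumerate}[label=Step~\arabic*),leftmargin=*]
\item We show that the Stieltjes form holds for all weakly stationary time series in $E$ if and only if $E$ has non-trivial type (Theorem~\ref{thm:type}). This covers $L^p$, $1<p<\infty$, with no assumption on the spectrum. The process $F$ is defined off a set of Hausdorff dimension zero, and the sums over uniform grids converge in mean square and almost surely. A version for all l.c.a.\ groups follows. In every other space, such as $L^1(0,1)$ or $C[0,1]$, there is a bounded i.i.d.\ sequence for which no proper arc of frequencies has an $E$-valued component.
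\item We classify the cases in which the countably additive form holds (Theorem~\ref{thm:main}). For instance, let $\G$ be $\sigma$-compact and $K\subset\hG$ be closed. Then \eqref{eq:intro2} holds for all processes with spectrum in $K$ exactly in three cases: $E$ is isomorphic to a Hilbert space; $K$ has a finite Helson constant and $E$ does not contain $c_0$; $K$ has a finite Helson constant and is discrete. The first case is the theorem of \cite{DR}. We also identify the norm of the stochastic integral up to a factor $\sqrt2$.
\item On a non-compact group, we decide for each autocovariance function vanishing at infinity whether it guarantees \eqref{eq:intro2} (Theorem~\ref{thm:cov}). We also show that the exceptional set of Step~1 cannot in general be taken countable unless $E$ is isomorphic to a Hilbert space (Proposition~\ref{prop:filter}).
\end{enumerate}

The closest earlier result to Step~1 that we know is the spectral theorem of Berkson, Gillespie and Muhly \cite{BGM} for doubly power-bounded operators on UMD spaces. Applied to the shift, it gives \eqref{eq:intro1}, with no exceptional set, for \emph{strictly} stationary square-integrable sequences in a UMD space. Under weak stationarity the shift need not be bounded for the norm of $L^2(\Omega;E)$, and non-trivial type is strictly weaker than UMD. We rely instead on Bourgain's Hausdorff-Young inequality \cite{Bou}. Exceptional sets of dimension zero were obtained by Chevallier, Cohen and Conze \cite{CCC} for the related series $\sum_{n\geq1}\e^{\ii n\lambda}T^nf/n$, where $T$ is a contraction of a Hilbert space.

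The positive part of Step~2 adapts Kluvánek's approach to Fourier transforms of vector measures \cite{Klu}. For the negative part, it is a known consequence of Kwapień's work \cite{Kw72} that all bounded Fourier multipliers act on $L^2(\T;E)$ only if $E$ is isomorphic to a Hilbert space, see \cite{AB}. This suggests the answer when the spectrum is unrestricted and $\hat X$ is required to be square-integrable. Our counterexamples respect a prescribed spectrum or autocovariance, and they rule out $E$-valued components with or without moments. They borrow three classical devices: the domination of a harmonizable covariance by a stationary one \cite{Abr}, random signs and changes of density in the manner of Stein and Nikishin \cite{Ste,Nik}, and the Rudin-Shapiro recursion \cite{Ru59}. To our knowledge, the three characterizations above are new.

Section~\ref{sec:basic} fixes the notation and states the results that we quote. Section~\ref{sec:towards} defines the integrals under study and presents two tools. The main results are stated in Section~\ref{sec:main}, and Section~\ref{sec:proofs} collects the proofs.

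\tableofcontents

\section{Basic definitions and notation}\label{sec:basic}

\subsection{Random variables and Gramians}

Throughout, $E\neq\{0\}$ is a separable complex Banach space. We write $\|\cdot\|_2$ for the norm of any Bochner space $L^2(\Omega;\cdot)$, and $\cM(\Omega,E)$ for the space of centered elements of $L^2(\Omega;E)$. The \emph{Gramian} of $Y,Y'\in L^2(\Omega;E)$ is the sesquilinear form
\[
[Y,Y'](x^*,y^*)=\PE\big[x^*(Y)\overline{y^*(Y')}\big]\;,\quad x^*,y^*\in E^*\;.
\]
For centered variables in a Hilbert space, it encodes the covariance operator used as a Gramian in \cite{DR}. Countably many functionals separate the points of $E$, so an $E$-valued variable $Y$ is determined a.s.\ by the variables $x^*(Y)$.

A \emph{test variable} is an $E^*$-valued random variable $Z$ which takes finitely many values and satisfies $\|Z\|_2\leq1$. For $Y\in L^2(\Omega;E)$,
\begin{equation}\label{eq:norming}
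\|Y\|_2=\sup\{|\PE[Z(Y)]|\,:\,Z\text{ a test variable}\}\;.
\end{equation}
Indeed, the supremum is attained when $Y$ is simple, and simple variables are dense.

\subsection{Measures on the dual group}

Let $\G$ be an l.c.a.\ group and set $\e_t(\chi)=\chi(t)$. We identify $\hat\Z$ with $\T=\R/2\pi\Z$. A countably additive Borel measure $W$ on $\hG$ valued in a Banach space is \emph{regular} if, for all Borel $A$ and $\varepsilon>0$, there is a compact $K\subset A$ such that $\|W(B)\|\leq\varepsilon$ for all Borel $B\subset A\setminus K$. Such a measure is determined by its Fourier transform $t\mapsto\int\e_t\,\dd W$, by the scalar case \cite[Theorem~1.3.6]{Rud}. We denote by $M(\hG)$ the space of regular complex measures, with the total variation norm, and we set $\hat\mu(t)=\int\e_t\,\dd\mu$.

\begin{definition}[Bands and Helson constants]
A \emph{band} is a closed subspace $\cB\neq\{0\}$ of $M(\hG)$ such that $\mu\in\cB$ and $\mu'\ll|\mu|$ imply $\mu'\in\cB$. Its \emph{support} is the closure of the union of the supports of its elements. Its \emph{Helson constant} is
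\[
\alpha(\cB)=\sup\{\|\mu\|/\|\hat\mu\|_\infty\,:\,\mu\in\cB,\ \mu\neq0\}\in[1,\infty]\;.
\]
\end{definition}

The measures carried by a non-empty closed set $K$ form a band $M(K)$ with support $K$. The condition $\alpha(M(K))<\infty$ defines Helson sets when $K$ is compact, and Sidon sets when $\hG$ is discrete. Some Cantor subsets of $\T$ are Helson sets, and $\{2^n:n\geq0\}$ is a Sidon set in $\Z$, see \cite[Chapter~5]{Rud}. The absolutely continuous measures form a band $L^1(\hG)$. If $\G$ is infinite then $\alpha(L^1(\hG))=\infty$, because the Fourier transforms of $L^1(\hG)$ form a dense proper subspace of $C_0(\G)$, see \cite{Seg}.

\subsection{Results on the geometry of Banach spaces}

A Banach space has \emph{non-trivial type} if there are $p\in(1,2]$ and $c<\infty$ such that $\|\sum_j\epsilon_jv_j\|_2\leq c(\sum_j\|v_j\|^p)^{1/p}$ for all finite families $(v_j)$, where the $\epsilon_j$ are independent uniform signs. This property passes from $E$ to $L^2(\Omega;E)$. We denote by $d(E)\in[1,\infty]$ the infimum of $\|J\|\|J^{-1}\|$ over the isomorphisms $J$ from a Hilbert space onto $E$. We use the following known facts, where $\cX$ is a complex Banach space.

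\begin{enumerate}[label=(F\arabic*)]
\item\label{F:l1} (Pisier, see \cite[Section~7.3]{HNVW}.) If $\cX$ does not have non-trivial type, then for every $n$ there are unit vectors $v_1,\dots,v_n$ such that $\|\sum_j a_jv_j\|\geq\frac12\sum_j|a_j|$ for all $a\in\mathbb{C}^n$.
\item\label{F:HY} (Bourgain \cite{Bou}.) If $\cX$ has non-trivial type, there are $q\in[2,\infty)$ and $c<\infty$ such that, with $1/q+1/q'=1$ and for all finite families $(v_k)$,
\[
\Big(\int_0^{2\pi}\Big\|\sum_k\e^{\ii k\theta}v_k\Big\|^q\dd\theta\Big)^{1/q}\leq c\Big(\sum_k\|v_k\|^{q'}\Big)^{1/q'}\;.
\]
\item\label{F:Kw} (Lindenstrauss-Pełczyński, Kwapień, see \cite[Chapter~2]{Pis} and \cite[Chapter~7]{DJT}.) The number $d(E)$ is the least $C$ such that $\sum_i\|\sum_ju_{ij}v_j\|^2\leq C^2\sum_j\|v_j\|^2$ for all $n$, all unitary $n\times n$ matrices $(u_{ij})$ and all $v_1,\dots,v_n\in E$.
\item\label{F:Pietsch} (Pietsch, see \cite[Chapters~2 and~4]{DJT}.) Call a finite family $(h_j)$ in a Hilbert space $\cH$ a \emph{Bessel family} if $\sum_j|\langle f,h_j\rangle|^2\leq\|f\|^2$ for all $f\in\cH$. Let $T:\cH\to\cX$ be linear, with $\sum_j\|Th_j\|^2$ bounded over all Bessel families. Then $T=JS$, where $S$ is a Hilbert-Schmidt operator into a separable Hilbert space and $J$ is bounded.
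\item\label{F:BDS} (Bartle-Dunford-Schwartz, Pełczyński, see \cite[Section~VI.2]{DU}, applied to the one-point compactification.) A weakly compact operator $C_0(\hG)\to\cX$ is the integral with respect to a regular $\cX$-valued measure. If $\cX$ contains no isomorphic copy of $c_0$, every bounded operator $C_0(\hG)\to\cX$ is weakly compact.
\item\label{F:c0} (Hoffmann-Jørgensen, Kwapień \cite{Kw74}.) If $E$ contains no isomorphic copy of $c_0$, neither does $L^2(\Omega;E)$.
\end{enumerate}

A \emph{$\delta$-pair}, for $\delta\in(0,1]$, is a pair $(Y,Y')$ of simple $E$-valued variables, not necessarily centered, such that
\[
[Y,Y]=[Y',Y']\;,\quad\|Y\|_2=1\;,\quad\|Y'\|_2=\delta\;.
\]
In \ref{F:Kw}, a uniformly chosen term of $(\sum_ju_{ij}v_j)_i$ has the same Gramian as a uniformly chosen term of $(v_j)_j$. Hence the infimum of the $\delta$ for which a $\delta$-pair exists is at most $1/d(E)$.

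\section{Towards the stochastic integral in a Banach space}\label{sec:towards}

\subsection{Weakly stationary processes and their frequency components}

\begin{definition}[Banach-valued weakly stationary processes]\label{def:ws}
A family $X=(X_t)_{t\in\G}$ in $\cM(\Omega,E)$ is a \emph{weakly stationary process} if
\begin{enumerate}[label=(\roman*)]
\item the \emph{autocovariance} $\Gamma_X(h)=[X_{t+h},X_t]$ does not depend on $t$;
\item the map $t\mapsto X_t$ is uniformly continuous for $\|\cdot\|_2$, and $\tn X:=\sup_t\|X_t\|_2<\infty$.
\end{enumerate}
If $\G=\Z$ and $\Gamma_X(h)=0$ for $h\neq0$, we call $X$ a \emph{white noise}.
\end{definition}

\begin{remark}
In a Hilbert space, (i) gives $\|X_t\|_2^2=\operatorname{Tr}\Gamma_X(0)$ and $\|X_{t+h}-X_t\|_2^2=2\operatorname{Re}\operatorname{Tr}(\Gamma_X(0)-\Gamma_X(h))$. We therefore recover the centered weakly stationary processes of \cite{DR}. In any $E$, the Fourier transform of a regular $\cM(\Omega,E)$-valued measure satisfies (ii). Statements about all processes refer to all probability spaces.
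\end{remark}

Let $H_X\subset L^2(\Omega)$ be the closed span of the variables $x^*(X_t)$. The lag operators $U_h:x^*(X_t)\mapsto x^*(X_{t+h})$ extend to a continuous unitary representation of $\G$ on $H_X$. By Stone's theorem, $U_h=\int\e_h\,\dd\xi$ for a regular projection-valued measure $\xi$. Thus $W_{x^*}(A):=\xi(A)x^*(X_0)$ is the regular orthogonally scattered measure with Fourier transform $x^*(X)$. It depends linearly on $x^*$. We set $\nu_{x^*}(A)=\|W_{x^*}(A)\|_2^2$, and say that $X$ has \emph{spectrum in the band $\cB$} if $\nu_{x^*}\in\cB$ for all $x^*$.

\begin{definition}[Realized functions and sets]
A bounded Borel function $\phi$ on $\hG$ is \emph{realized} for $X$ if there is an $E$-valued random variable $I_X(\phi)$ such that
\[
x^*(I_X(\phi))=\int\phi\,\dd W_{x^*}\quad\text{a.s., for each }x^*\in E^*\;.
\]
No moment of $\|I_X(\phi)\|$ is required. A Borel set $A$ is realized if $1_A$ is, and we then write $\hat X(A)=I_X(1_A)$.
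\end{definition}

The variable $I_X(\phi)$ is a.s.\ unique. If two disjoint sets $A,B$ are realized in $\cM(\Omega,E)$, the form $[\hat X(A),\hat X(B)]$ vanishes on the diagonal. By polarization,
\begin{equation}\label{eq:gos}
[\hat X(A),\hat X(B)]=0\;.
\end{equation}

\begin{definition}[Gramian-Cramér representation]
A \emph{Gramian-Cramér representation} of $X$ is a regular $\cM(\Omega,E)$-valued measure $W$ such that $X_t=\int\e_t\,\dd W$ for all $t\in\G$.
\end{definition}

For such a measure, uniqueness of Fourier transforms gives $x^*(W(A))=W_{x^*}(A)$. Hence every bounded Borel $\phi$ is realized by $\int\phi\,\dd W$. In particular, $W=\hat X$ is unique, and it is Gramian-orthogonally scattered by \eqref{eq:gos}. The same uniqueness argument shows that, if $L:L^2(\Omega)\to L^2(\Omega')$ is a bounded operator and $X'$ is weakly stationary with scalar measures $W'_{x^*}$, then
\begin{equation}\label{eq:natural}
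x^*(X'_t)=L\,x^*(X_t)\text{ for all }t\quad\Longrightarrow\quad W'_{x^*}=L\,W_{x^*}\;.
\end{equation}

To a test variable $Z=\sum_i1_{\Omega_i}x_i^*$ we associate the measure $\mu_Z(A)=\sum_i\PE[1_{\Omega_i}W_{x_i^*}(A)]$. It is absolutely continuous with respect to $\sum_i\nu_{x_i^*}$, so it belongs to $\cB$ if $X$ has spectrum in $\cB$. Moreover,
\begin{equation}\label{eq:muZ}
\hat\mu_Z(t)=\PE[Z(X_t)]\;,\qquad\int\phi\,\dd\mu_Z=\PE[Z(I_X(\phi))]\quad\text{if $\phi$ is realized.}
\end{equation}
We set $V(X)=\sup_Z\|\mu_Z\|\in[0,\infty]$. When $X$ has a Gramian-Cramér representation, \eqref{eq:norming} shows that $V(X)$ is the norm of the stochastic integral:
\[
V(X)=\sup\Big\{\Big\|\int\phi\,\dd\hat X\Big\|_2\,:\,|\phi|\leq1\Big\}\;.
\]

\subsection{A uniform boundedness principle and a construction}

A class $\cC$ of $E$-valued weakly stationary processes is \emph{stable} if it contains every weakly stationary $X$ such that $\Gamma_X=\sum_{k\geq1}c_k\Gamma_{X^{(k)}}$, pointwise on $\G\times E^*\times E^*$, for some $c_k\geq0$ and $X^{(k)}\in\cC$. The white noises form a stable class, and so do the processes whose autocovariance is a non-negative multiple of a given one. The processes with spectrum in $\cB$ also form a stable class, since $\nu_{x^*}=\sum_kc_k\nu^{(k)}_{x^*}$ then converges in total variation.

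\begin{proposition}\label{prop:ubp}
Let $\cC$ be a stable class.
\begin{enumerate}[label=(\roman*)]
\item If a bounded Borel function $\phi$ is realized for all $X\in\cC$, there is $C_\phi<\infty$ such that $\|I_X(\phi)\|_2\leq C_\phi\tn X$ for all $X\in\cC$.
\item If all Borel sets are realized for all $X\in\cC$, there is $C<\infty$ such that $V(X)\leq C\tn X$ for all $X\in\cC$.
\end{enumerate}
\end{proposition}

The second tool produces a small process for which one of the measures $\mu_Z$ is prescribed.

\begin{lemma}\label{lem:constr}
Let $m\in M(\hG)$ be a probability measure, let $g$ be in the unit ball of $L^2(m)$ and set $a=\widehat{gm}$. There is a centered complex process $\eta$ with $\PE[\eta_s\overline{\eta_t}]=\hat m(s-t)-a(s)\overline{a(t)}$. Let $(Y,Y')$ be a $\delta$-pair and let $(\beta,\beta')$ be uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$, with $\eta$, $(Y,Y')$ and $(\beta,\beta')$ independent. Then
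\begin{equation}\label{eq:constr}
X_t=\beta\,a(t)\,Y+\beta'\,\eta_t\,Y'
\end{equation}
is weakly stationary, with
\[
\Gamma_X(h)=\hat m(h)\,[Y,Y]\quad\text{and}\quad\tn X^2=\delta^2+(1-\delta^2)\|a\|_\infty^2\;.
\]
Moreover, $\mu_Z=gm$ for some test variable $Z$.
\end{lemma}

\section{Spectral representations of a Banach-valued weakly stationary process}\label{sec:main}

\subsection{The Stieltjes form and non-trivial type}\label{sec:type}

For $a<b\leq a+2\pi$, we regard $(a,b]$ as an arc of $\T$. For $\theta\in\R$ we write $\lambda_{n,j}=\theta+2\pi j/n$.

\begin{theorem}[Representation in Stieltjes form]\label{thm:type}
Let $\G=\Z$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $E$ has non-trivial type, and let $X$ be an $E$-valued weakly stationary process. There are a set $N\subset\R$ of Hausdorff dimension zero, with $N+2\pi\mathbb{Q}=N$, and a family $(F(\lambda))_{\lambda\notin N}$ in $\cM(\Omega,E)$ with the following properties.
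\begin{enumerate}[label=(\alph*)]
\item For all $a,b\notin N$ with $a<b\leq a+2\pi$, the arc $(a,b]$ is realized by $F(b)-F(a)$. In particular these increments are unique, and they are Gramian-orthogonal over disjoint arcs.
\item For all $\theta\notin N$ and $t\in\Z$, both in $L^2(\Omega;E)$ and almost surely in $E$,
\begin{equation}\label{eq:RS}
X_t=\lim_{n\to\infty}\sum_{j=1}^n\e^{\ii t\lambda_{n,j}}\big(F(\lambda_{n,j})-F(\lambda_{n,j-1})\big)\;.
\end{equation}
\end{enumerate}
\item Suppose that $E$ does not have non-trivial type. There is a symmetric i.i.d.\ sequence in the unit ball of $E$ for which no arc $(a,b]$ with $0<b-a<2\pi$ is realized.
\end{enumerate}
\end{theorem}

On a general group, it follows that \eqref{eq:intro2} holds as a limit of Lebesgue sums over the level sets of the integrand.

\begin{corollary}\label{cor:type}
Suppose that $E$ has non-trivial type. Let $X$ be an $E$-valued weakly stationary process on an l.c.a.\ group $\G$, and let $s\in\G$. For all $\theta$ outside a set of Hausdorff dimension zero, which depends on $X$ and $s$, the sets $A_{n,j}=\{\chi:\arg\chi(s)\in(\lambda_{n,j-1},\lambda_{n,j}]\}$ are realized in $\cM(\Omega,E)$, and
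\[
X_s=\lim_{n\to\infty}\sum_{j=1}^n\e^{\ii\lambda_{n,j}}\hat X(A_{n,j})\quad\text{in $L^2(\Omega;E)$ and almost surely.}
\]
\end{corollary}

\subsection{The Gramian-Cramér representation theorem}\label{sec:ca}

We now turn to the countably additive form.

\begin{theorem}[Gramian-Cramér representation in a Banach space]\label{thm:main}
Let $\G$ be an l.c.a.\ group and $\cB$ a band. Write $d=d(E)$ and $\alpha=\alpha(\cB)$, and consider the conditions
\begin{enumerate}[label=(\Alph*)]
\item $d<\infty$;
\item $\alpha<\infty$ and $E$ contains no isomorphic copy of $c_0$;
\item $\alpha<\infty$ and the support of $\cB$ is discrete.
\end{enumerate}
Then the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item Under any one of (A), (B), (C), every $E$-valued weakly stationary process with spectrum in $\cB$ has a unique Gramian-Cramér representation.
\item Suppose that $d=\alpha=\infty$, or that $\G$ is $\sigma$-compact and none of (A), (B), (C) holds. Then there are an $E$-valued weakly stationary process with spectrum in $\cB$ and a Borel set which is not realized for it.
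\item Let $C(E,\cB)\leq\infty$ be the supremum of $V(X)/\tn X$ over the non-zero $E$-valued weakly stationary processes with spectrum in $\cB$. Then
\begin{equation}\label{eq:const}
\big(d^{-2}+\alpha^{-2}-d^{-2}\alpha^{-2}\big)^{-1/2}\leq C(E,\cB)\leq\min(d,\alpha)\;.
\end{equation}
\end{enumerate}
\end{theorem}

Assertion (i) under (A), with $\cB=M(\hG)$, is \cite[Theorem~4.1]{DR}. The two sides of \eqref{eq:const} differ by a factor at most $\sqrt2$, and they are equal if $d$ or $\alpha$ is infinite. Since $\alpha(M(\hG))\geq\alpha(L^1(\hG))=\infty$ for infinite $\G$, we get the following special case.

\begin{corollary}\label{cor:hilbert}
Let $\G$ be an infinite l.c.a.\ group. All $E$-valued weakly stationary processes on $\G$ have a Gramian-Cramér representation if and only if $E$ is isomorphic to a Hilbert space. In that case, the best constant $C$ in the inequality $\|\int\phi\,\dd\hat X\|_2\leq C\|\phi\|_\infty\tn X$ is $d(E)$.
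\end{corollary}

\subsection{Prescribed autocovariances and filters}\label{sec:cov}

Theorem~\ref{thm:main} constrains only the spectrum. We now fix the whole second-order structure. Call $Y\in L^2(\Omega;E)$ \emph{Hilbertian} if $Y=J\tilde Y$ for some separable Hilbert space $\cH_0$, some bounded operator $J:\cH_0\to E$ and some $\tilde Y\in L^2(\Omega;\cH_0)$.

\begin{theorem}\label{thm:cov}
Let $\G$ be a non-compact l.c.a.\ group. Let $X$ be an $E$-valued weakly stationary process such that $h\mapsto\Gamma_X(h)(x^*,y^*)$ vanishes at infinity for all $x^*,y^*\in E^*$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The variable $X_0$ is Hilbertian.
\item Every weakly stationary process with autocovariance $\Gamma_X$ has a Gramian-Cramér representation.
\item Every Borel set is realized for every weakly stationary process with autocovariance $\Gamma_X$.
\end{enumerate}
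The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold on any l.c.a.\ group, without the decay assumption.
\end{theorem}

\begin{remark}
The decay assumption holds whenever the measures $\nu_{x^*}$ are absolutely continuous, so it allows long memory. It cannot be replaced by the absence of atoms. Take $\G=\Z$ and $E=\ell^p$ with $1\leq p<\infty$, $p\neq2$. By Corollary~\ref{cor:hilbert} and (i)$\Rightarrow$(ii), some $Y\in L^2(\Omega;E)$ is not Hilbertian. Let $\Lambda$ have an atomless law on a Helson set and let $\epsilon$ be a uniform sign, with $Y,\Lambda,\epsilon$ independent. Then $X_t=\epsilon\,\e^{\ii t\Lambda}Y$ fails (i), but satisfies (ii) by case (B) of Theorem~\ref{thm:main}.
\end{remark}

In a Hilbert space, every bounded transfer function can be applied to a white noise. In all other spaces, only the absolutely summable convolution filters apply to all white noises.

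\begin{proposition}\label{prop:filter}
Let $\G=\Z$ and suppose that $E$ is not isomorphic to a Hilbert space.
\begin{enumerate}[label=(\roman*)]
\item A bounded Borel function on $\T$ is realized for all $E$-valued white noises if and only if its Fourier coefficients are absolutely summable.
\item There is an $E$-valued white noise for which the pairs $(a,b)$ such that $(a,b]$ is realized in $\cM(\Omega,E)$ form a meagre subset of $\{0<b-a<2\pi\}$. For this process, no meagre set $N$, and in particular no countable one, satisfies property (a) of Theorem~\ref{thm:type}.
\end{enumerate}
\end{proposition}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:towards}}

We use the following observation twice. Let $\sigma$ be a measure-preserving map of $\Omega$ and set $DY=(Y-Y\circ\sigma)/2$. Then $D$ is bounded on $L^2(\Omega)$ and, for every $E$-valued variable $Y$,
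\begin{equation}\label{eq:flip}
\PP(\|DY\|\geq r)\leq2\,\PP(\|Y\|\geq r)\;,\quad r>0\;.
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:ubp}]
Suppose that the conclusion of (i) fails. After scaling, there are $X^{(k)}\in\cC$, defined on spaces $(\Omega_k,\PP_k)$, such that $\tn{X^{(k)}}\leq2^{-k}$ and $Y_k=I_{X^{(k)}}(\phi)$ satisfies $k<\|Y_k\|_2\leq\infty$. Choose a random variable $0\leq\rho_k\leq\|Y_k\|$ with $\|\rho_k\|_2=k$. Then $w_k=(1+\rho_k^2/k^2)/2$ is a probability density.

Let $\Omega$ be the product of the spaces $(\Omega_k,w_k\PP_k)$ and of a space carrying independent uniform signs $(\epsilon_k)$. The formula $L_kf=\epsilon_kw_k^{-1/2}f$ defines an isometry $L^2(\Omega_k,\PP_k)\to L^2(\Omega)$, for scalar and for $E$-valued $f$. The scalar ranges of the $L_k$ are centered and mutually orthogonal. Hence the series $X_t=\sum_kL_kX_t^{(k)}$, which converges in $L^2(\Omega;E)$ uniformly in $t$, defines a weakly stationary process with $\Gamma_X=\sum_k\Gamma_{X^{(k)}}$. So $X\in\cC$, and $Y=I_X(\phi)$ exists.

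Let $D_k$ be the operator $D$ associated with the change of sign of $\epsilon_k$. Then $D_kX_t=L_kX^{(k)}_t$. By \eqref{eq:natural}, both $D_kY$ and $L_kY_k$ realize $\phi$ for this process, so they are a.s.\ equal. The variable $\tau_k=\rho_k^2/(k^2w_k)$ takes its values in $[0,2]$ and has mean $1$ under $w_k\PP_k$. Thus $\PP(\tau_k\geq1/2)\geq1/3$. Since $\|L_kY_k\|^2\geq k^2\tau_k$, inequality \eqref{eq:flip} gives $\PP(\|Y\|\geq k/\sqrt2)\geq1/6$ for all $k$. This is impossible, and (i) follows.

Under the assumption of (ii), Assertion (i) and \eqref{eq:muZ} give $|\mu_Z(A)|\leq C_{1_A}$ for all Borel $A$, all $X\in\cC$ with $\tn X\leq1$ and all test variables $Z$. By Nikodym's boundedness theorem \cite[Section~I.3]{DU}, a family of complex measures which is bounded on each measurable set is bounded in total variation. This proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:constr}]
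For a finite sum $P=\sum_sc_s\e_s$, the Cauchy-Schwarz inequality gives
\[
\Big|\sum_sc_sa(s)\Big|^2=\Big|\int Pg\,\dd m\Big|^2\leq\int|P|^2\,\dd m=\sum_{s,t}c_s\overline{c_t}\,\hat m(s-t)\;.
\]
The proposed covariance of $\eta$ is therefore non-negative definite, and we may take $\eta$ Gaussian. Since
\[
\|\eta_t-\eta_s\|_2^2+|a(t)-a(s)|^2=2-2\operatorname{Re}\hat m(t-s)\;,
\]
the process $X$ is uniformly continuous. The variables $\beta,\beta'$ are centered with variance $1$, and $\beta\beta'=0$. Hence $X$ is centered and
\begin{align*}
[X_s,X_t]&=a(s)\overline{a(t)}\,[Y,Y]+\PE[\eta_s\overline{\eta_t}]\,[Y',Y']=\hat m(s-t)\,[Y,Y]\;,\\
\|X_t\|_2^2&=|a(t)|^2+(1-|a(t)|^2)\,\delta^2\;.
\end{align*}
Finally, let $Y^*$ be a test variable which is a function of $Y$ and satisfies $\PE[Y^*(Y)]=1$. Then $Z=\beta Y^*$ is a test variable and $\PE[Z(X_t)]=a(t)$. By \eqref{eq:muZ}, $\mu_Z=gm$.
\end{proof}

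\subsection{Proofs of Section~\ref{sec:type}}

For $\ell\geq1$, let $S_\ell=\{k\in\Z:2^{\ell-1}\leq|k|<2^\ell\}$, a set with $2^\ell$ elements. The next lemma says that an average over $S_\ell$ can only be large near a number of frequencies which is polynomial in $\ell$.

\begin{lemma}\label{lem:cover}
Let $\cX$ have non-trivial type, and let $q,c$ be as in \ref{F:HY}. Let $\Delta(\theta)=\sum_{k\in S_\ell}\e^{-\ii k\theta}v_k$, where $v_k\in\cX$ and $\|v_k\|\leq2^{-\ell}$. Then $\|\Delta\|\leq1$ everywhere, and the set $\{\theta\in\T:\|\Delta(\theta)\|>\ell^{-2}\}$ is covered by at most $(2c)^q\ell^{2q+2}$ arcs of length at most $2^{1-\ell}$.
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. By \ref{F:HY}, $\int_0^{2\pi}\|\Delta\|^q\leq c^q2^{-\ell}$. So the set $O=\{\|\Delta\|>\ell^{-2}/2\}$ has length at most $(2c)^q\ell^{2q}2^{-\ell}$. Put $r=2^{-\ell-1}\ell^{-2}$ and take a maximal $2r$-separated subset of $\{\|\Delta\|>\ell^{-2}\}$. The open arcs of radius $r$ centered at its points are disjoint. They lie in $O$ because $\Delta$ is $2^\ell$-Lipschitz. Hence there are at most $(2c)^q\ell^{2q+2}$ of them. By maximality, the arcs of radius $2r$ with the same centers cover $\{\|\Delta\|>\ell^{-2}\}$.
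\end{proof}

Recall that the Fourier coefficients of $1_{(a,b]}$ are
\begin{equation}\label{eq:arc}
c_0=\frac{b-a}{2\pi}\;,\qquad c_k=-\frac{\e^{-\ii kb}-\e^{-\ii ka}}{2\pi\ii k}\;,\quad k\neq0\;.
\end{equation}
For $k\geq1$ we have $|c_k|=|\sin(k(b-a)/2)|/(\pi k)\geq(1-\cos(k(b-a)))/(2\pi k)$. If $0<b-a<2\pi$, the series $\sum_k\cos(k(b-a))/k$ converges, so for some constant $C_{a,b}$,
\begin{equation}\label{eq:log}
\sum_{k=1}^n|c_k|\geq\frac{\log n}{2\pi}-C_{a,b}\;,\quad n\geq1\;.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:type}(i)]
We may assume that $\tn X\leq1/4$.

\smallskip\noindent\textbf{The exceptional set.} For integers $n,\ell\geq1$ and $|t|\leq n/2$, set
\[
\Delta_{n,t,\ell}(\theta)=\sum_{k\in S_\ell}\frac{\e^{-\ii kn\theta}}{k+t/n}\,X_{t+kn}\in\cM(\Omega,E)\;.
\]
Since $|k+t/n|\geq|k|/2\geq2^{\ell-2}$, this has the form $\Delta(n\theta)$, with $\Delta$ as in Lemma~\ref{lem:cover} for $\cX=\cM(\Omega,E)$. Let $B_\ell$ be the set of $\theta\in\T$ such that $\|\Delta_{n,t,\ell}(\theta)\|_2>\ell^{-2}$ for some $n\leq\ell^4$ and some $|t|\leq n/2$. The preimage of an arc under $\theta\mapsto n\theta$ consists of $n$ arcs, none of them longer. Hence $B_\ell$ is covered by at most $2(2c)^q\ell^{2q+14}$ arcs of length at most $2^{1-\ell}$. As $\sum_\ell\ell^{2q+14}2^{-s\ell}<\infty$ for every $s>0$, the set $N_0=\limsup_\ell B_\ell$ has Hausdorff dimension zero.

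The $\sigma$-field generated by $X_0$ is countably generated. So there is a sequence $(x_i^*)$ such that the variables $x_i^*(X_0)$ are dense in $\{x^*(X_0):x^*\in E^*\}\subset L^2(\Omega)$. Let $N_1$ be the countable set of all atoms of the measures $\nu_{x_i^*}$. Since $\nu_{x^*}(\{\lambda\})=\|\xi(\{\lambda\})x^*(X_0)\|_2^2$, no $\nu_{x^*}$ has an atom outside $N_1$. We lift $N_0\cup N_1$ to $\R$ and let $N$ be the union of its translates by $2\pi\mathbb{Q}$. This set has dimension zero.

\smallskip\noindent\textbf{Proof of (a).} For $\lambda\notin N$, we have $\|\Delta_{1,0,\ell}(\lambda)\|_2\leq\ell^{-2}$ for all large $\ell$. We can therefore define, in $\cM(\Omega,E)$,
\[
F(\lambda)=\frac{\lambda}{2\pi}X_0-\frac1{2\pi\ii}\sum_{\ell\geq1}\Delta_{1,0,\ell}(\lambda)\;.
\]
By \eqref{eq:arc}, $F(b)-F(a)=\lim_\ell\sum_{|k|<2^\ell}c_kX_k$. The symmetric partial Fourier sums of a function of bounded variation are uniformly bounded, and they converge to it at its continuity points. Since $a$ and $b$ are not atoms of $\nu_{x^*}$, we get $\sum_{|k|<2^\ell}c_k\e_k\to1_{(a,b]}$ in $L^2(\nu_{x^*})$. Thus $x^*(F(b)-F(a))=W_{x^*}((a,b])$. Together with \eqref{eq:gos}, this proves (a).

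\smallskip\noindent\textbf{Proof of (b).} Fix $\theta\notin N$, so that no $\lambda_{n,j}$ is in $N$. Let $R_n$ be the sum in \eqref{eq:RS}. If $t=0$ then $R_n=X_0$. Let now $t\neq0$ and $n\geq2|t|$. By (a), $R_n$ realizes $\phi_n=\sum_j\e^{\ii t\lambda_{n,j}}1_{(\lambda_{n,j-1},\lambda_{n,j}]}$. The Fourier coefficient of $\phi_n$ at $s\in\Z$ is
\[
\frac1{2\pi}\sum_{j=1}^n\e^{\ii(t-s)\lambda_{n,j}}\int_0^{2\pi/n}\e^{\ii sv}\,\dd v\;.
\]
It vanishes unless $s=t+kn$ with $k\in\Z$, and it then equals
\[
\gamma_n\,\frac{\e^{-\ii kn\theta}}{k+t/n}\;,\qquad\text{where}\quad\gamma_n=\frac{\e^{2\pi\ii t/n}-1}{2\pi\ii}\;.
\]
The function $\e_{-t}\phi_n$ has bounded variation and is continuous off the grid. Applying the argument used for (a) to its partial Fourier sums, multiplied by $\e_t$, we obtain
\[
R_n=\frac{n\gamma_n}{t}\,X_t+\gamma_n\sum_{\ell\geq1}\Delta_{n,t,\ell}(\theta)\;.
\]
The series converges in $\cM(\Omega,E)$ because there is $\ell_0$ such that $\theta\notin B_\ell$ for all $\ell\geq\ell_0$. If moreover $n\geq\ell_0^4$, its terms have norm at most $\ell^{-2}$ for $\ell\geq n^{1/4}$, and at most $1$ otherwise. Since $|\gamma_n|\leq|t|/n$ and $|n\gamma_n/t-1|\leq\pi|t|/n$, it follows that
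\[
\|R_n-X_t\|_2\leq\frac{|t|}{n}\big(n^{1/4}+3\big)\quad\text{for all large }n\;.
\]
Hence $\sum_n\PE\|R_n-X_t\|^2<\infty$, which gives both modes of convergence.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:type}(ii)]
Let $n_k=\lceil\exp(4^k)\rceil$, and let $(v_{k,j})_{1\leq j\leq n_k^2}$ be unit vectors as in \ref{F:l1}. For $k\geq1$ and $t\in\Z$, take a uniform sign $\epsilon_{k,t}$ and a uniform index $j_{k,t}\in\{1,\dots,n_k^2\}$, all independent. Then
\[
X_t=\sum_{k\geq1}2^{-k}\epsilon_{k,t}\,v_{k,j_{k,t}}
\]
is a symmetric i.i.d.\ sequence in the unit ball.

Suppose that $Y$ realizes $(a,b]$, with $0<b-a<2\pi$. Each $\nu_{x^*}$ is a multiple of Lebesgue measure, so $x^*(Y)=\sum_tc_t\,x^*(X_t)$ in $L^2(\Omega)$, with $c_t$ as in \eqref{eq:arc}. Let $D_k$ be the operator $D$ associated with the simultaneous change of sign of $\epsilon_{k,1},\dots,\epsilon_{k,n_k}$. Applying $D_k$ to the last series gives
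\[
D_kY=2^{-k}\sum_{t=1}^{n_k}c_t\,\epsilon_{k,t}\,v_{k,j_{k,t}}\quad\text{a.s.}
\]
The indices $j_{k,1},\dots,j_{k,n_k}$ are distinct with probability at least $1/2$. On this event, \ref{F:l1} and \eqref{eq:log} give $\|D_kY\|\geq r_k:=2^{-k-1}(4^k/(2\pi)-C_{a,b})$. By \eqref{eq:flip}, $\PP(\|Y\|\geq r_k)\geq1/4$ for all large $k$. This is impossible, since $r_k\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:type}]
The sequence $(X_{ks})_{k\in\Z}$ is weakly stationary. By uniqueness of Fourier transforms, its scalar random measures are the images of the $W_{x^*}$ under $\chi\mapsto\arg\chi(s)\in\T$. It remains to apply Theorem~\ref{thm:type}(i) to this sequence, with $t=1$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:ca}}

Let $\cH_0$ be a separable Hilbert space with orthonormal basis $(b_n)$. A bounded operator $L:L^2(\Omega)\to L^2(\Omega')$ extends, with the same norm, to $\cH_0$-valued variables by $\tilde L(\sum_nf_nb_n)=\sum_n(Lf_n)b_n$. For every bounded $J:\cH_0\to E$,
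\begin{equation}\label{eq:tensor}
x^*(J\tilde L\tilde Y)=L\,x^*(J\tilde Y)\;,\quad\tilde Y\in L^2(\Omega;\cH_0)\;,\ x^*\in E^*\;.
\end{equation}
The next lemma is essentially the existence argument of \cite{Kak,DR}.

\begin{lemma}\label{lem:hilb}
Let $X$ be weakly stationary with $X_0=J\tilde Y$, where $J$ and $\tilde Y$ are as in \eqref{eq:tensor}. Then $X$ has a Gramian-Cramér representation and $V(X)\leq\|J\|\|\tilde Y\|_2$.
\end{lemma}

\begin{proof}
Extend $\xi(A)$ by $0$ on $H_X^\perp$, write $\tilde Y=\sum_nf_nb_n$, and set $\tilde W(A)=\sum_n(\xi(A)f_n)b_n$. This additive set function takes centered values, which are orthogonal on disjoint sets. Moreover, $A\mapsto\|\tilde W(A)\|_2^2=\sum_n\|\xi(A)f_n\|_2^2$ is a regular measure with mass at most $\|\tilde Y\|_2^2$. Hence $W=J\tilde W$ is a regular measure and $\|\int\phi\,\dd W\|_2\leq\|J\|\|\tilde Y\|_2\|\phi\|_\infty$. By \eqref{eq:tensor}, $x^*(W(A))=W_{x^*}(A)$, so $\int\e_t\,\dd W=X_t$.
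\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We begin with the constants.

\smallskip\noindent\textbf{Proof of Assertion (iii).} Let $X$ have spectrum in $\cB$. Lemma~\ref{lem:hilb}, applied with an isomorphism $J$ and $\tilde Y=J^{-1}X_0$, gives $V(X)\leq d\tn X$. For each test variable $Z$, we have $\mu_Z\in\cB$ and $\|\hat\mu_Z\|_\infty\leq\tn X$. Thus $V(X)\leq\alpha\tn X$.

For the lower bound, let $\mu\in\cB$ with $\|\mu\|=1$. Apply Lemma~\ref{lem:constr} with $m=|\mu|$, $g=\dd\mu/\dd|\mu|$ and any $\delta$-pair. The resulting process has spectrum in $\cB$ and satisfies $V(X)\geq1$. Hence
\[
C(E,\cB)^{-2}\leq\delta^2+(1-\delta^2)\|\hat\mu\|_\infty^2\;.
\]
The right-hand side is continuous and non-decreasing in $\delta\in[0,1]$ and in $\|\hat\mu\|_\infty\in[0,1]$. The infimum of $\delta$ is at most $1/d$, and that of $\|\hat\mu\|_\infty$ is $1/\alpha$. This proves \eqref{eq:const}.

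\smallskip\noindent\textbf{Proof of Assertion (i).} Uniqueness was shown in Section~\ref{sec:towards}, and case (A) follows from Lemma~\ref{lem:hilb}. Suppose that $\alpha<\infty$, so that $V(X)<\infty$. For $f\in C_c(\G)$, set $\check f(\chi)=\int f(t)\chi(t)\,\dd t$, where $\dd t$ is a Haar measure. By \eqref{eq:muZ} and Fubini's theorem, the Bochner integral $\int f(t)X_t\,\dd t\in\cM(\Omega,E)$ satisfies
\[
\PE\Big[Z\Big(\int f(t)X_t\,\dd t\Big)\Big]=\int\check f\,\dd\mu_Z\;.
\]
By \eqref{eq:norming}, its norm is at most $V(X)\|\check f\|_\infty$. The functions $\check f$ are dense in $C_0(\hG)$, see \cite[Theorem~1.2.4]{Rud}. We thus obtain a bounded operator $S:C_0(\hG)\to\cM(\Omega,E)$ such that
\begin{equation}\label{eq:S}
\PE[Z(S\phi)]=\int\phi\,\dd\mu_Z\quad\text{for all $\phi\in C_0(\hG)$ and all test variables $Z$.}
\end{equation}

In case (B), $S$ is weakly compact by \ref{F:BDS} and \ref{F:c0}.

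In case (C), let $K$ be the support of $\cB$ and let $\varepsilon>0$. By uniform continuity, there is a non-negative $f\in C_c(\G)$ with integral $1$ such that $\|X_{t+s}-X_t\|_2\leq\varepsilon$ for all $t$ and all $s$ in the support of $f$. The measure $(1-\check f)\mu_Z$ belongs to $\cB$, and its Fourier transform is
\[
t\mapsto\int f(s)\big(\hat\mu_Z(t)-\hat\mu_Z(t+s)\big)\,\dd s\;.
\]
This is bounded by $\varepsilon$, so $\|(1-\check f)\mu_Z\|\leq\alpha\varepsilon$. The set $K_\varepsilon=K\cap\{|\check f|\geq1/2\}$ is compact and discrete, hence finite. Since $\mu_Z$ is carried by $K$, we have $|\mu_Z|(\hG\setminus K_\varepsilon)\leq2\alpha\varepsilon$ for all $Z$. By \eqref{eq:S},
\[
\|S\phi\|_2\leq V(X)\sum_{\chi\in K_\varepsilon}|\phi(\chi)|+2\alpha\varepsilon\|\phi\|_\infty\;.
\]
As $\varepsilon$ is arbitrary, $S$ maps the unit ball to a totally bounded set, so $S$ is compact.

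In both cases, \ref{F:BDS} provides a regular measure $W$ with $S\phi=\int\phi\,\dd W$. By \eqref{eq:S}, the regular measures $\PE[Z(W(\cdot))]$ and $\mu_Z$ coincide. Thus $\PE[Z(\int\e_t\,\dd W)]=\hat\mu_Z(t)=\PE[Z(X_t)]$ for all $Z$, and $X_t=\int\e_t\,\dd W$.

\smallskip\noindent\textbf{Proof of Assertion (ii).} Suppose, for a contradiction, that all Borel sets are realized for all processes with spectrum in $\cB$. Then $C(E,\cB)<\infty$ by Proposition~\ref{prop:ubp}(ii), and \eqref{eq:const} excludes $d=\alpha=\infty$. In the remaining case, $\G$ is $\sigma$-compact, the support $K$ of $\cB$ is not discrete, and $E$ has a closed subspace $E_0$ isomorphic to $c_0$.

The group $\hG$ is then metrizable. Pick a non-isolated point $\chi_0$ of $K$. There are disjoint open sets $O_n$, each meeting $K$, which lie in a fixed compact set and shrink to $\chi_0$. Each $O_n$ is charged by $|\mu|$ for some $\mu\in\cB$, so it carries a probability measure $m_n\in\cB$. Set
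\[
\mu_n=(m_{2n}-m_{2n+1})/2\;,\qquad A=\bigcup_nO_{2n}\;.
\]
Then $\|\mu_n\|=1$ and $\mu_n(A)=1/2$. For each $t$, $\hat m_n(t)\to\chi_0(t)$, so $\hat\mu_n(t)\to0$. The $\hat\mu_n$ are uniformly equicontinuous, because the $\mu_n$ are carried by a common compact set.

Let $(u_i)$ be the canonical basis of $c_0$, and split its index set into blocks $I_n$ with $4^n$ elements. Let $i_n$ be uniform on $I_n$ and let the $\epsilon_i$ be independent uniform signs. Then
\[
Y_n=u_{i_n}\;,\qquad Y'_n=2^{-n}\sum_{i\in I_n}\epsilon_iu_i
\]
form a $2^{-n}$-pair in $c_0$. Take independent processes of the form \eqref{eq:constr}, with $m=|\mu_n|$ and $gm=\mu_n$, and add them:
\[
X_t=\sum_{n\geq1}\beta_n\hat\mu_n(t)\,u_{i_n}+\sum_{n\geq1}\beta'_n\eta_{n,t}\,Y'_n\;.
\]
For each $t$, the first series converges in $c_0$ uniformly on $\Omega$, because $\hat\mu_n(t)\to0$. Its norm is at most $\sqrt2$, and its increments have norm at most $\sqrt2\sup_n|\hat\mu_n(t)-\hat\mu_n(s)|$. The $n$-th term of the second series is uniformly continuous in $t$, with $L^2$-norm at most $2^{-n}$. Hence $X$ is a weakly stationary process in $c_0$, and it has spectrum in $\cB$ by stability. We regard it as a process in $E_0\subset E$.

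Extend the coordinate functionals of $E_0$ to a bounded sequence $(u_i^*)$ in $E^*$. For some $\kappa>0$, all the $Z_n=\kappa\beta_nu^*_{i_n}$ are test variables. We have $\PE[Z_n(X_t)]=\kappa\hat\mu_n(t)$, so $\mu_{Z_n}=\kappa\mu_n$.

By Proposition~\ref{prop:ubp}(i), $Y=\hat X(A)$ is square-integrable. If $x^*$ vanishes on $E_0$ then $x^*(Y)=0$ a.s. As $E/E_0$ is separable, it follows that $Y\in E_0$ a.s. Therefore $Z_n(Y)\to0$ a.s., and $\PE[Z_n(Y)]\to0$ by dominated convergence. But \eqref{eq:muZ} gives $\PE[Z_n(Y)]=\kappa\mu_n(A)=\kappa/2$, a contradiction.
\end{proof}

\subsection{Proofs of Section~\ref{sec:cov}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cov}]
Suppose that $X_0=J\tilde Y$ is Hilbertian and that $\Gamma_{X'}=\Gamma_X$. The map $x^*(X_0)\mapsto x^*(X'_0)$ is isometric, so it extends to a contraction $L:L^2(\Omega)\to L^2(\Omega')$. By \eqref{eq:tensor}, $X'_0=J\tilde L\tilde Y$, and Lemma~\ref{lem:hilb} gives (ii). The implication (ii)$\Rightarrow$(iii) was noted in Section~\ref{sec:towards}.

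Suppose now that $X_0$ is not Hilbertian, and let $R>0$. We construct a weakly stationary process $X'$ such that
\begin{equation}\label{eq:goal}
\Gamma_{X'}=\Gamma_X\;,\qquad\tn{X'}\leq\tn X+1\;,\qquad V(X')\geq R\;.
\end{equation}
Since $R$ is arbitrary, Proposition~\ref{prop:ubp}(ii), applied to the processes whose autocovariance is a non-negative multiple of $\Gamma_X$, then shows that (iii) fails.

\smallskip\noindent\textbf{A Bessel family with a large image.} For $h\in L^2(\Omega)$, set $Th=\PE[\bar hX_0]\in E$. The map $T$ is conjugate-linear and vanishes on $H_X^\perp$. It is compact, because $X_0$ is a limit of simple variables in $L^2(\Omega;E)$. If $\sum_j\|Th_j\|^2$ were bounded over Bessel families, \ref{F:Pietsch} would give a factorization $\PE[hX_0]=JSh$ with $S$ Hilbert-Schmidt. Such an $S$ has the form $Sh=\PE[h\tilde Y]$ with $\tilde Y$ square-integrable, and we would get $X_0=J\tilde Y$. So there is a Bessel family $h_1,\dots,h_n$, which we may project onto $H_X$, such that
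\begin{equation}\label{eq:large}
\Big(\sum_j\|Th_j\|^2\Big)^{1/2}\geq2R\;.
\end{equation}

\smallskip\noindent\textbf{Spreading the family over time.} By the decay assumption and by density, $U_th\to0$ weakly as $t\to\infty$, for all $h\in H_X$. By compactness, $\|TU_th\|\to0$. For a finite sum $P=\sum_sc_s\e_s$, write $P(U)=\sum_sc_sU_s$ and
\[
f_P(t)=\sum_j\|TU_tP(U)h_j\|\;.
\]
Then $f_P\in C_0(\G)$. Starting from $(P,Q)=(1,0)$, we repeatedly replace $(P,Q)$ by
\[
\Big(\frac{P+\e_sQ}{\sqrt2}\,,\,\frac{P-\e_sQ}{\sqrt2}\Big)\;,
\]
which preserves the identity $|P|^2+|Q|^2=1$. The lag $s$ is chosen as follows. Let $M=\max(\|f_P\|_\infty,\|f_Q\|_\infty)$ and suppose that $M>1/2$. Take a compact set $K\subset\G$ outside which $f_P$ and $f_Q$ are at most $M/20$. Since $\G$ is not compact, we can take $s\notin K-K$. Then $t$ and $t+s$ are never both in $K$, so
\[
f_{P\pm\e_sQ}(t)\leq f_P(t)+f_Q(t+s)\leq21M/20\;.
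\]
The new value of $M$ is thus at most $21M/(20\sqrt2)<3M/4$. After finitely many steps, we have $M\leq1/2$.

Since $P(U)^*P(U)+Q(U)^*Q(U)=\Id$, inequality \eqref{eq:large} shows that, after exchanging $P$ and $Q$ if necessary, the vectors $g_j=P(U)h_j$ satisfy
\begin{equation}\label{eq:spread}
\Big(\sum_j\|TP(U)^*g_j\|^2\Big)^{1/2}\geq R\;,\qquad\sup_t\sum_j\|TU_tg_j\|\leq\frac12\;.
\end{equation}
They form a Bessel family, because $\|P(U)\|\leq1$.

\smallskip\noindent\textbf{Changing the process without changing its autocovariance.} The operator $B=\sum_j\langle\cdot,g_j\rangle g_j$ on $H_X$ satisfies $0\leq B\leq\Id$. Set $w_j=(\Id+(\Id-B)^{1/2})^{-1}g_j$. Then $\|w_j\|_2\leq1$ and
\[
(\Id-B)^{1/2}f=f-\sum_j\langle f,g_j\rangle w_j\;,\quad f\in H_X\;.
\]
Enlarge $\Omega$ with a uniform sign $\epsilon$ and a uniform index $\iota\in\{1,\dots,n\}$, independent of each other and of the original space. The variables $\zeta_j=\sqrt n\,\epsilon\,1_{\{\iota=j\}}$ are centered, orthonormal, disjointly supported and orthogonal to $H_X$. Put
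\[
y_j(t)=\PE[\overline{g_j}X_t]=TU_{-t}g_j\;,\qquad X'_t=X_t+\sum_j(\zeta_j-w_j)\,y_j(t)\;.
\]
The process $X'$ is centered and uniformly continuous, and $\|X'_t-X_t\|_2\leq1$ by \eqref{eq:spread}. Moreover, $x^*(X'_t)=L\,x^*(X_t)$, where
\[
Lf=(\Id-B)^{1/2}f+\sum_j\langle f,g_j\rangle\zeta_j\;.
\]
This map is an isometry on $H_X$, since $\|Lf\|_2^2=\langle(\Id-B)f,f\rangle+\langle Bf,f\rangle$. Hence $X'$ is weakly stationary with $\Gamma_{X'}=\Gamma_X$.

Finally, let $z_1^*,\dots,z_n^*\in E^*$ satisfy $\sum_j\|z_j^*\|^2\leq1$. Then $Z=\sum_j\zeta_jz_j^*$ is a test variable. For the process $X'$, we have $\hat\mu_Z(t)=\sum_jz_j^*(y_j(t))$. Writing $P=\sum_sc_s\e_s$ and using that $T$ is conjugate-linear, we get
\[
\int P\,\dd\mu_Z=\sum_jz_j^*\Big(\sum_sc_s\,TU_{-s}g_j\Big)=\sum_jz_j^*\big(TP(U)^*g_j\big)\;.
\]
By \eqref{eq:spread}, this is at least $R$ for a suitable choice of the $z_j^*$. Since $|P|\leq1$, we conclude that $V(X')\geq R$, which proves \eqref{eq:goal}.
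\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:filter}]
Let $\phi$ be a bounded Borel function with Fourier coefficients $(c_k)$, and let $n\geq1$. Choose unimodular numbers $\omega_k$ with $\omega_kc_k=|c_k|$. Since $d(E)=\infty$, there is a $\delta$-pair with $\delta^2\leq1/(2n+1)$. Apply Lemma~\ref{lem:constr} to this pair, with $m$ the normalized Lebesgue measure and
\[
g=(2n+1)^{-1/2}\sum_{|k|\leq n}\omega_k\e_{-k}\;.
\]
Here $\|\widehat{gm}\|_\infty^2=1/(2n+1)$. Multiplying the resulting process by $(2n+1)^{1/2}$, we obtain a white noise $X$ and a test variable $Z$ such that
\begin{equation}\label{eq:wn}
\tn X\leq\sqrt2\;,\qquad\int\phi\,\dd\mu_Z=\sum_{|k|\leq n}|c_k|\;.
\end{equation}

\smallskip\noindent\textbf{Proof of Assertion (i).} If $\phi$ is realized for all white noises, then \eqref{eq:wn}, \eqref{eq:muZ} and Proposition~\ref{prop:ubp}(i) give $\sum_k|c_k|\leq\sqrt2\,C_\phi$. Conversely, if $\sum_k|c_k|<\infty$, the series $\sum_kc_kX_k$ converges in $\cM(\Omega,E)$ and realizes $\phi$, for every white noise $X$.

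\smallskip\noindent\textbf{Proof of Assertion (ii).} Let $(a_k,b_k)_{k\geq1}$ list the rational points of the open set $O=\{0<b-a<2\pi\}$, each infinitely often. By \eqref{eq:log} and \eqref{eq:wn}, there are white noises $X^{(k)}$ and test variables $Z_k$ such that $\tn{X^{(k)}}\leq2^{-k}$ and $|\mu_{Z_k}((a_k,b_k])|\geq k$. Take the pairs $(X^{(k)},Z_k)$ independent, and let $X=\sum_kX^{(k)}$. This is a white noise. Since $\PE[Z_k(X_t)]=\PE[Z_k(X^{(k)}_t)]$, the measure $\mu_{Z_k}$ is the same for $X$ as for $X^{(k)}$.

Each $\mu_{Z_k}$ is absolutely continuous. So the function $(a,b)\mapsto\sup_k|\mu_{Z_k}((a,b])|$ is lower semicontinuous on $O$. It is infinite at the rational points, hence on a dense $G_\delta$ set. By \eqref{eq:muZ}, it is finite whenever $(a,b]$ is realized in $\cM(\Omega,E)$. This proves the first claim. The second follows because, for a meagre $N\subset\R$, the set $O\cap(\R\setminus N)^2$ is comeagre in $O$.
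\end{proof}

\end{document}
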